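# Feller's Test for Free Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the free stochastic differential equation $dX=b(X)\,dt+\sqrt{\sigma(X)}\,dW\sqrt{\sigma(X)}$, where $b$ and $\sigma>0$ are smooth scalar functions on $]0,\infty[$. Under monotonicity and growth conditions at the two endpoints, including a Lipschitz drift at infinity, we show that all solutions remain bounded and strictly positive on bounded time intervals if and only if two explicit integrals diverge. This is a free counterpart of Feller's test, and both integrals differ from the classical ones. For example, for $a,c>0$ and $\gamma\ge0$, the equation $dX=(a-kX)\,dt+cX^{\gamma/2}dW\,X^{\gamma/2}$ has a global strictly positive solution for every strictly positive initial value exactly when $1/2\le\gamma\le3/2$.

## 1 Introduction

Short rates and variances are commonly modeled by a stochastic differential equation (SDE)
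$$dx(t)=b(x(t))\,dt+\sigma(x(t))\,dB(t)\tag{1}$$
on $]0,\infty[$, where $B$ is a Brownian motion. A standard choice is the family of Chan, Karolyi, Longstaff and Sanders (CKLS) [6], with $b(x)=a-kx$ and $\sigma(x)=cx^\gamma$. For $\gamma=1/2$ it gives the Cox–Ingersoll–Ross (CIR) process [7].

Such a model should neither reach zero nor explode. For the CIR process this is equivalent to the Feller condition $2a\ge c^2$ [9]. That condition is one instance of Feller's test [10], which decides the question for general coefficients by one integral at each endpoint.

Models for many assets are matrix-valued, and their high-dimensional limits are driven by a free Brownian motion $W$ (cf. [15, 19]). We consider the free version
$$dX(t)=b(X(t))\,dt+\sqrt{\sigma(X(t))}\,dW(t)\sqrt{\sigma(X(t))},\qquad X(0)=X_0,\tag{2}$$
of (1), where $X_0$ has strictly positive spectrum. Fink, Port and Schlüchtermann [11] introduced free CIR equations and studied their positivity under the classical Feller condition; see [17] for numerical work. For constant scalar coefficients, their "classical" free CIR equation is (2) with $b(x)=a-kx$ and $\sigma(x)=c\sqrt x$. Their work raises the question of what Feller's test itself becomes in free probability.

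Free stochastic calculus was developed in [3], and local existence for free SDEs was shown by Kargin [14]. Sufficient conditions for global existence appear in [4, 5, 12, 18, 19]. The recent operator norm result [19, Theorem 1.4] needs coefficients that are locally Lipschitz on the whole line and, for (2), at most linear growth of $\sigma$. In the other direction, Kargin showed by an explicit computation that the solution explodes for $b=0$ and $\sigma(x)=cx^2$ [14, Proposition 3.9]. We know of no earlier necessary and sufficient test for general coefficients. The classical proof is not available, because the spectral distribution of $X$ solves a nonlinear and nonlocal equation.

Put $\beta=b/\sigma$, write $z^-=\max(-z,0)$, and define $I_0=I_1+I_2$ and $I_\infty$ by
$$I_1=\int_0^{1/2}\frac{dx}{b^-(x)+\sigma(x)\sqrt{\log(1/x)}},\qquad I_2=\int_0^{1/2}\frac{1}{\sigma(x)\sqrt x}\int_0^x\sqrt y\,(\beta'(y))^-\,dy\,dx,\tag{3}$$
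$$I_\infty=\int_1^\infty\frac{\sqrt x}{\sigma(x)}\,dx.\tag{4}$$
Our main theorem states that (2) has a global strictly positive solution for every initial value if and only if $I_0=I_\infty=\infty$. It requires the monotonicity and growth conditions (A$_0$) and (A$_\infty$) of Section 3. In particular, the drift must be Lipschitz near infinity. We do not treat the operator-valued coefficients or the other ordering of the noise considered in [11].

The free test differs from the scalar one at both endpoints.

- The free CIR equation above stays strictly positive for every $a>0$, whatever the size of $c$.
- For constant $\sigma$, a drift $ax^{-p}$ with $a>0$ keeps the spectrum away from zero exactly when $p\ge1/2$. The scalar threshold is $p=1$.
- The free CKLS equation can explode when $\gamma>3/2$, whereas the scalar one never does.

At zero we use the comparison structure of spectral distribution functions found by Bertucci, Debbah, Lasry and Lions [1, 2]. The new step there is the construction of matching upper and lower barriers. This structure is lost for superlinear $\sigma$. At infinity we therefore use a new entropy inequality together with a refinement of the free Burkholder–Gundy inequality. A related loss of compact support is known for the inhomogeneous porous medium equation [13].

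## 2 Free Probability and Free Stochastic Calculus

Let $\mathcal A$ be a von Neumann algebra with a faithful normal tracial state $\varphi$ and a filtration $(\mathcal A_t)_{t\ge0}$. We write $\|\cdot\|$ for the operator norm and $\mathcal A_+$ for the positive invertible elements.

**Definition 1.** A free Brownian motion is an adapted self-adjoint process $W$ with $W(0)=0$ such that, for $s<t$, the increment $W(t)-W(s)$ is centered semicircular with variance $t-s$ and free from $\mathcal A_s$.

Throughout, $b,\sigma\in C^\infty(]0,\infty[)$ are real, $\sigma>0$, and $X_0\in\mathcal A_+\cap\mathcal A_0$. If $b$ and $\sqrt\sigma$ are cut off smoothly outside a compact interval, then (2) has a unique global adapted norm-continuous solution (see [14, Theorem 3.1] and [12, Theorem 1.12]). Hence (2) has a unique maximal solution $X\in C([0,\zeta[,\mathcal A_+)$. If $\zeta<\infty$, then $\|X(t)\|+\|X(t)^{-1}\|$ is unbounded on $[0,\zeta[$.

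**Definition 2.** The solution is *global* if $\zeta=\infty$. It *explodes* if $\zeta<\infty$ and $X$ is unbounded on $[0,\zeta[$. It *reaches zero* if $\zeta<\infty$ and $X$ is bounded on $[0,\zeta[$, so that $X^{-1}$ is unbounded.

Let $\mu_t$ be the spectral distribution of $X(t)$ and $F(t,x)=\mu_t(]0,x])$. Since $\varphi$ is faithful, the support of $\mu_t$ is the spectrum of $X(t)$. We write $f^{[1]},f^{[2]}$ for divided differences. The functional Itô formula [3, Section 4], [16] and the free Burkholder–Gundy inequality [3, Theorem 3.2.1] give the following.

**Lemma 1 (Free Itô).** *For $f\in C^\infty(]0,\infty[)$ and $t<\zeta$,*
$$f(X(t))=f(X_0)+M_f(t)+\int_0^t(\mathcal L_sf)(X(s))\,ds,$$
*where*
$$\mathcal L_sf(x)=b(x)f'(x)+\sigma(x)\int f^{[2]}(x,x,y)\,\sigma(y)\,\mu_s(dy),$$
*$\varphi(M_f(t))=0$, and*
$$\|M_f(t)\|^2\le8\int_0^t\sup_{x,y\in\operatorname{supp}\mu_s}|f^{[1]}(x,y)|^2\sigma(x)\sigma(y)\,ds.$$
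*In particular,*
$$\frac d{dt}\int f\,d\mu_t=\int bf'\,d\mu_t+\frac12\iint\frac{f'(x)-f'(y)}{x-y}\,\sigma(x)\sigma(y)\,\mu_t(dx)\mu_t(dy).\tag{5}$$

We also need a norm bound that improves when the integrand has small trace. The proof follows the moment method of [3].

**Lemma 2.** *Let $A$ be adapted and norm-continuous with $0\le A(t)\le\alpha$ on $[0,h]$, and let $M(t)=\int_0^t\sqrt A\,dW\sqrt A$. With an absolute constant $C$,*
$$\|M(h)\|^4\le C\alpha^2h\int_0^h\varphi(A(t))^2\,dt.$$

*Proof.* Put $S=\varphi(A)$ and $v=\int_0^hS^2dt$. By homogeneity in $A$ we may assume $\alpha^2hv=1$. Then $Q=\alpha(S+\alpha v)$ satisfies $\int_0^hQ\,dt\le2$. Let
$$\Lambda(t)=81\int_0^tQ\,ds,\qquad m_j=\varphi(|M|^j),\qquad s_j=|\varphi(AM^j)|.$$
We claim that $m_n\le4ve^{n\Lambda}/n^2$ for all even $n\ge2$. The Itô isometry gives $m_2\le v$, which is the case $n=2$.

Let $n\ge4$ be even and assume the claim for smaller even indices. Using the Cauchy–Schwarz inequality for odd $j$, we get
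$$s_j\le\alpha m_j\le\frac{9\alpha v\,e^{j\Lambda}}{(j+1)^2}\quad(2\le j\le n-2),\qquad s_0=S,\qquad s_1^2\le S\alpha v.$$
If $j+k=n-2$, then $j=k=1$ or one index is at least $2$. In both cases
$$s_js_k\le\frac{81\,vQ\,e^{n\Lambda}}{(j+1)^2(k+1)^2}.$$
Moreover $\sum_{j+k=n-2}(j+1)^{-2}(k+1)^{-2}\le8/n^2$. The Itô formula for polynomials [3] therefore gives
$$m_n'=\frac n2\sum_{j+k=n-2}\varphi(AM^j)\varphi(AM^k)\le\frac{324\,vQ\,e^{n\Lambda}}n=\frac d{dt}\frac{4ve^{n\Lambda}}{n^2}.$$
This proves the claim. Taking $n$-th roots yields $\|M(h)\|\le e^{162}$. ∎

## 3 The Free Feller Test

We use the following conditions. Here and below, $C$ denotes a positive constant that may change from line to line.

**(A$_0$)** On some interval $]0,x_*]$, one of the following holds:

- (a) $0\le x\sigma'(x)\le\sigma(x)$, and $\beta=b/\sigma$ is monotone;
- (b) $\sigma(x)+b^-(x)\le Cx$.

**(A$_\infty$)** For large $x$, we have $0\le x\sigma'(x)\le C\sigma(x)$ and $|b'(x)|\le C$, and $\sigma(x)/x^2$ is monotone.

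Case (a) allows a drift of either sign with an arbitrarily strong singularity. In case (b) we always have $I_1=\infty$. In both cases $\sigma$ is bounded near zero.

**Theorem 1.** *Assume (A$_0$).*

1. *If $I_0=\infty$, no solution of (2) reaches zero. If $I_0<\infty$, every solution with sufficiently small $\|X_0\|$ reaches zero.*
2. *Assume also (A$_\infty$) and $I_0=\infty$. If $I_\infty=\infty$, every solution is global. If $I_\infty<\infty$, every solution with sufficiently large $\varphi(X_0)$ explodes.*

*In particular, under (A$_0$) and (A$_\infty$), equation (2) has a solution $X\in C([0,\infty[,\mathcal A_+)$ for every initial value if and only if $I_0=I_\infty=\infty$.*

We first approximate the spectral distribution by smooth functions (Lemma 3). We then treat the origin (Propositions 1 and 2) and infinity (Propositions 3 and 4).

Finiteness in (3) and (4) does not depend on the limits of integration $1/2$ and $1$, and it is preserved when $X$ is replaced by $X/x_*$. We therefore take $x_*=1$.

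Write $Hn(x)=\mathrm{p.v.}\int\frac{n(y)}{x-y}\,dy$. If $\mu_t$ has density $\nu/\sigma$, then (5) formally reads $\partial_tF+\nu(\beta+H\nu)=0$. The next lemma justifies calculations with this equation. Its density bound follows [2, Proposition 4.1], and its commutator estimate is of DiPerna–Lions type [8].

**Lemma 3.** *Let $0<s<T<\zeta$. For $t\in[s,T]$, the measure $\mu_t$ has a density $\nu(t,\cdot)/\sigma$ with $\nu$ bounded. There are uniformly bounded functions $\nu_\eta\ge0$ on $[s,T]\times\,]0,\infty[$, with a common compact support, such that $\sqrt{\nu_\eta}$ is $C^1$ and is smooth in $x$, and the following holds. Put*
$$F_\eta(t,x)=\int_0^x\frac{\nu_\eta(t,y)}{\sigma(y)}\,dy,\qquad\varepsilon_\eta=\partial_tF_\eta+\nu_\eta(\beta+H\nu_\eta).\tag{6}$$
*Then $F_\eta\le1$ and $|\partial_x\varepsilon_\eta|\le C\sqrt{\nu_\eta}$. As $\eta\to0$:*

- *$F_\eta\to F$ and $\varepsilon_\eta\to0$ uniformly;*
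- *$\nu_\eta\to\nu$ and $\partial_x\varepsilon_\eta\to0$ in $L^1(dx)$ for every $t$.*

*Proof.* **1. Change of variable.** Let $\xi=\int_1^xdy/\sigma(y)$, with range $\mathcal J$, and let $\tilde\mu_t$ be the image of $\mu_t$. For $t\le T$ these measures are supported in a compact interval $K\subset\mathcal J$. We have
$$\frac{\sigma(x_1)}{x-x_1}=\frac1{\xi-\xi_1}+a(\xi,\xi_1),\qquad a(\xi,\xi_1)=-\partial_{\xi_1}\log\frac{x(\xi)-x(\xi_1)}{\xi-\xi_1},\tag{7}$$
and $a$ is smooth on $\mathcal J^2$.

Choose $0\le\chi\le1$ with $\sqrt\chi\in C_c^\infty(\mathcal J)$ and $\chi=1$ near $K$. Let $v(t,\xi)$ be the function $\beta(x(\xi))+\int a(\xi,\xi_1)\tilde\mu_t(d\xi_1)$, cut off smoothly outside a neighborhood of $\operatorname{supp}\chi$. All $\xi$-derivatives of $v$ are bounded uniformly in $t\le T$. By (5) and (7),
$$\frac d{dt}\int f\,d\tilde\mu_t=\int vf'\,d\tilde\mu_t+\frac12\iint\frac{f'(\xi)-f'(\xi_1)}{\xi-\xi_1}\,d\tilde\mu_t\,d\tilde\mu_t.$$

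Let $P_\eta(z)=\eta/(\pi(z^2+\eta^2))$ with $0<\eta<1/2$, and let $p=P_\eta*\tilde\mu_t$. The Cauchy transform of $\tilde\mu_t$ at $\xi+i\eta$ is $Hp-i\pi p$. Testing with the Cauchy kernel and taking imaginary parts gives
$$\partial_tp+\partial_\xi j=0,\qquad j=p(Hp+v)-\varrho,\qquad\varrho=vp-P_\eta*(v\tilde\mu_t).$$
Since $|zP_\eta'(z)|\le2P_\eta(z)$ and $v$ is Lipschitz, we have $|\partial_\xi\varrho|\le Cp$.

**2. Density bound.** At a maximum point $\xi$ of $p(t,\cdot)$, with value $m$,
$$\partial_\xi Hp(\xi)=\int\frac{m-p(\xi_1)}{(\xi-\xi_1)^2}\,d\xi_1\ge\int_{|\xi-\xi_1|>1/m}\frac{m-p(\xi_1)}{(\xi-\xi_1)^2}\,d\xi_1\ge2m^2-m^2.$$
Thus $\partial_tp\le-m^3+Cm$ there. This rules out a first time at which $\max p=\sqrt C+t^{-1/2}$. Hence $p$ is bounded uniformly for $t\in[s,T]$, and $\tilde\mu_t$ has a uniformly bounded density.

It follows that $\int|\xi-\xi_1|P_\eta(\xi-\xi_1)\tilde\mu_t(d\xi_1)\le C\eta\log(1/\eta)$. Therefore $\varrho\to0$ uniformly, and a Taylor expansion of $v$ gives
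$$\partial_\xi\varrho=\partial_\xi v\cdot\big((zP_\eta)'*\tilde\mu_t\big)+O(\eta\log(1/\eta)).$$
The kernels $(zP_\eta)'$ and $\eta P_\eta'$ are $L^1$-dilates of integrable functions with integral zero. So $\partial_\xi\varrho$ and $\eta\,\partial_\xi p$ tend to zero in $L^1_{\rm loc}$. Also $\eta|\partial_\xi p|\le p$.

**3. The approximation.** Define $\nu_\eta(t,x)=(\chi p)(t,\xi)$. The assertions on $\nu_\eta$ and $F_\eta$ follow from Step 2. By (7), on $\operatorname{supp}\chi$ we have $\beta+H\nu_\eta=Hp+v+v_\eta$, where $H\nu_\eta$ is taken in the variable $x$ and
$$v_\eta=-H((1-\chi)p)+\int a\chi p\,d\xi_1-\int a\,d\tilde\mu_t.$$
The function $(1-\chi)p$ and its derivatives are $O(\eta/(1+\xi^2))$, and $\|P_\eta*f-f\|_\infty\le C\eta\|f\|_{C^2}$. Hence $|v_\eta|+|\partial_\xi v_\eta|\le C\eta$. An integration by parts gives
$$\varepsilon_\eta=\chi(\varrho+pv_\eta)+\int_{-\infty}^\xi\chi'j\,d\xi_1.$$
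On $\operatorname{supp}\chi'$, the function $p$ is comparable to $\eta$ and $|\varrho|+|j|\le C\eta$. Together with Step 2, this proves both convergence statements for $\varepsilon_\eta$. Finally, $|\chi'|\le C\sqrt\chi$ gives $|\partial_\xi\varepsilon_\eta|\le C\sqrt\chi\,p\le C\sqrt{\nu_\eta}$. ∎

We turn to the origin and write $H_1n=H(n\mathbf 1_{]0,1[})$. The next lemma is the monotonicity behind the comparison principle of [1, 2].

**Lemma 4.** *Assume (A$_0$)(a). Let $n_1,n_2\ge0$ be Hölder continuous near $x_0\in\,]0,1[$, with $n_i/\sigma$ integrable on $]0,1[$. Suppose that*
$$\Delta(x)=\Delta(0)+\int_0^x\frac{n_1-n_2}\sigma\,dy$$
*is nonnegative on $[0,1]$ and vanishes at $x_0$. Then $n_1(x_0)=n_2(x_0)$ and $H_1n_1(x_0)\le H_1n_2(x_0)$.*

*Proof.* We have $\Delta'(x_0)=0$, so $\Delta(y)=O(|y-x_0|^{1+\alpha})$ for some $\alpha>0$. The function $k(y)=\sigma(y)/(x_0-y)$ satisfies
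$$k'(y)=\frac{\sigma(y)-y\sigma'(y)+x_0\sigma'(y)}{(x_0-y)^2}\ge0.$$
Hence $H_1(n_1-n_2)(x_0)=k(1)\Delta(1)-k(0+)\Delta(0)-\int_0^1k'\Delta\,dy\le0$. ∎

Two of our barriers are built from
$$G(x,y)=\frac1{\pi^2}\log\frac{\sqrt x+\sqrt y}{|\sqrt x-\sqrt y|},$$
which is, up to a constant, the classical Green function of the Cauchy process on the half-line. It is symmetric, and
$$G(x,y)\ge\frac2{\pi^2}\sqrt{\frac yx}\quad(x>y),\qquad G(x,y)\le C\sqrt{\frac yx}\quad(x\ge2y),\qquad\int_0^\infty G(x,y)\frac{dx}x=1.\tag{8}$$

**Lemma 5.** *Let $\omega\ge0$ be locally bounded on $]0,L]$ with $\int_0^L\sqrt y\,\omega(y)\,dy<\infty$. Then $n(x)=\int_0^LG(x,y)\omega(y)\,dy$ is locally Hölder continuous on $]0,\infty[$, is $O(x^{-1/2})$ at infinity, and satisfies*
$$Hn(x)=-\int_{\min(x,L)}^L\omega(y)\,dy\qquad(x>0).$$

*Proof.* The first two claims hold because $G$ has only a logarithmic singularity, and $G$ and $\partial_xG$ are $O(\sqrt y)$ for small $y$. Stieltjes inversion shows that
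$$\int_0^\infty\frac{G(x,y)}{z-x}\,dx=-\frac2\pi\arctan\sqrt{-y/z},\qquad\operatorname{Im}z>0.$$
The real part is bounded by $1$ and is $O(\sqrt y)$ for small $y$. As $z\to x\ne y$, it tends to $-\mathbf 1_{\{x<y\}}$. Integrate against $\omega$ and use dominated convergence. ∎

Under (A$_0$)(a) we put, for $0<x\le1$,
$$r(x)=\log\frac ex,\qquad g(x)=\max_{[x,1]}\beta^-,\qquad q=\frac1{g+\sqrt r}.$$
Then $q$ is continuous and nondecreasing, with $q\le1$ and $q(0+)=0$. Since $\beta$ is monotone, $g-\beta^-$ is bounded. Thus $I_1<\infty$ if and only if $\int_0^1q/\sigma\,dx<\infty$. Note also that $\sigma(x)/x$ is nonincreasing, so $\sigma(x)\ge\sigma(1)x$.

**Proposition 1.** *Assume (A$_0$) and $I_0=\infty$. Suppose that $\sigma(x)\le Cx^2$ and $|b(x)|\le Cx$ for $x\ge1$. Then $X^{-1}$ is bounded on $[0,T[$ for every finite $T\le\zeta$.*

*Proof.* **1. The first moment.** Take a smooth convex $f$ with $f=0$ on $]0,1]$ and $f'=1$ on $[2,\infty[$. For $x>y$, the difference quotient in (5) is at most $C/x$, and it vanishes unless $x>1$ and $y<2$. Hence $\frac d{dt}\int f\,d\mu_t\le C(1+\int f\,d\mu_t)$. So $\varphi(X(t))$ is bounded on $[0,T[$, and
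$$\kappa=1+2\sup_{t<T}\int_{[1,\infty[}\frac{\sigma(y)}y\,\mu_t(dy)<\infty.$$

**2. Case (b).** Here $\sigma\le C(x+x^2)$ and $b\ge-Cx$ on $]0,\infty[$. For $f(x)=1/x$, Step 1 gives $\mathcal L_tf\le C(1+1/x)$. By Lemma 1, the function $z(t)=1+\|X(t)^{-1}\|$ satisfies $z(t)^2\le C+C\int_0^tz^2\,ds$. Gronwall's lemma settles this case. From now on assume (a).

**3. A barrier criterion.** Let $0<\ell<L\le1/2$, with $L$ strictly below the spectrum of $X_0$. Suppose that $\Phi\in C^1([0,T]\times[0,1])$ is nondecreasing in $x$, vanishes for $x\le\ell$, and satisfies $\Phi(t,L)\ge2$. Suppose also that $n=\sigma\,\partial_x\Phi$ is locally Hölder continuous in $x$ where it is positive, and that
$$\partial_t\Phi+n(\beta+H_1n-\kappa)\ge0\qquad(0<x\le L),\tag{9}$$
where the product is read as zero if $n=0$. We claim that $X(t)\ge\ell$ for all $t<T$.

Choose $s>0$ such that the spectrum stays above $L$ on $[0,s]$. Apply Lemma 3 on $[s,T']$, where $s<T'<T$. By the uniform convergence of $F_\eta$ and an integration by parts, for small $\eta$ and $x\le1/2$ we have
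$$H\nu_\eta\ge H_1\nu_\eta-2\int_1^\infty\frac{\nu_\eta}y\,dy\ge H_1\nu_\eta-\kappa.$$
Fix $\delta>0$. For small $\eta$, the inequality $F_\eta<\Phi+\delta(1+t)$ holds on $[0,1]$ at time $s$. Suppose it first fails at $(t_0,x_0)$. Then $0<x_0<L$ and $\nu_\eta=n$ at that point. By (6), Lemma 4 and (9),
$$\partial_t\Phi+\delta\le\partial_tF_\eta\le\varepsilon_\eta-n(\beta+H_1n-\kappa)\le\varepsilon_\eta+\partial_t\Phi.$$
This is impossible for small $\eta$. Letting $\eta\to0$ and then $\delta\to0$ gives $F\le\Phi$, so $F(t,\ell)=0$, and the claim follows. It remains to construct $\Phi$.

**4. A stationary barrier for $I_2=\infty$.** In this case $\beta$ is nonincreasing. Since
$$\sqrt y\int_y^1\frac{dx}{\sigma(x)\sqrt x}\le\frac2{\sigma(1)},$$
Fubini's theorem shows that $\beta(0+)=\infty$. Choose $L$ as in Step 3 with $\beta(L)\ge\kappa$. Put $n=0$ on $]0,\ell]$ and
$$n(x)=\int_\ell^LG(x-\ell,y-\ell)\,|\beta'(y)|\,dy\quad(x>\ell),\qquad\Phi(x)=\int_0^x\frac n\sigma\,dy.$$
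Then $n(x)=O(\sqrt{x-\ell})$ as $x\downarrow\ell$, so $\Phi$ is $C^1$. Lemma 5 gives $H_1n\ge Hn=\beta(L)-\beta$ on $]\ell,L]$, which implies (9). By (8) and monotone convergence,
$$\Phi(L)\ge\frac2{\pi^2}\int_\ell^L\frac1{\sigma(x)\sqrt x}\int_\ell^x\sqrt{y-\ell}\,|\beta'(y)|\,dy\,dx\longrightarrow\infty\qquad(\ell\to0).$$
So $\Phi(L)\ge2$ for small $\ell$.

**5. A moving barrier for $I_1=\infty$.** Let $\bar q(x)=\int_{x/e}^xq(y)\,dy/y$. Then $q(x/e)\le\bar q(x)\le q(x)$ and $0\le x\bar q'\le1$. Since $\sigma(x)\le e\sigma(x/e)$, the function $U(x)=\int_x^1\bar q/\sigma\,dy$ tends to infinity as $x\to0$.

Take a smooth nondecreasing $\Psi$ that equals $0$ on $]-\infty,0]$ and $2$ on $[1,\infty[$. For $J>0$ put
$$\Phi(t,x)=\Psi\big(1+U(L)+Jt-U(x)\big).$$
Then $\Phi(t,L)=2$, and $\Phi$ vanishes on $[0,T]\times[0,\ell]$ for some $\ell>0$. The function $n=\Psi'\bar q$ satisfies $n\le C/\sqrt r$ and $|x\,\partial_xn|\le C$, with $C$ independent of $J$. For $x\le1/2$ it follows that
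$$-H_1n(x)\le\mathrm{p.v.}\int_{x/2}^{3x/2}\frac{n(y)}{y-x}\,dy+C\int_x^1\frac{dy}{y\sqrt{r(y)}}\le C\sqrt{r(x)}.$$
Thus $\beta+H_1n-\kappa\ge-C_1/q$, with $C_1$ independent of $J$. Since $\partial_t\Phi=J\Psi'$ and $n\le\Psi'q$, the choice $J=C_1$ gives (9). ∎

For the converse we construct a profile of finite mass that carries a positive flux into the origin.

**Proposition 2.** *Assume (A$_0$) and $I_0<\infty$. Then every solution with sufficiently small $\|X_0\|$ reaches zero.*

*Proof.* Since $I_1<\infty$, case (a) holds.

**1. The profile.** For $L\le1/2$, let $n_0$ be the function of Lemma 5 with $\omega(y)=q(y)/y+(\beta'(y))^-$. For $x\le2y\le1$ we have $1/\sigma(x)\le2y/(x\sigma(2y))$. Hence (8) gives, for $y\le1/2$,
$$\int_0^1\frac{G(x,y)}{\sigma(x)}\,dx\le\frac{2y}{\sigma(2y)}+C\sqrt y\int_{2y}^1\frac{dx}{\sigma(x)\sqrt x}\le C\sqrt y\int_y^1\frac{dx}{\sigma(x)\sqrt x}.$$
Therefore
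$$\int_0^1\frac{n_0}\sigma\,dx\le C\int_0^1\frac1{\sigma(x)\sqrt x}\int_0^{\min(x,L)}\sqrt y\,\omega(y)\,dy\,dx.$$
The right side is finite, because $I_0<\infty$ and $\int_0^xq(y)y^{-1/2}dy\le2\sqrt x\,q(x)$. It tends to zero with $L$. Fix $L$ so that it is at most $1/4$.

Let $n=\psi n_0$, where $0\le\psi\le1$ is smooth, equals $1$ on $]0,1/2]$ and vanishes on $[3/4,\infty[$. Put $N(x)=\int_0^xn/\sigma\,dy$. The difference $Hn-Hn_0$ is bounded on $]0,1]$.

**2. Its flux.** Let $x\le L/2$. Keeping only $y\in[x,2x]$ in the definition of $n_0$ gives $n(x)\ge q(x)/C$. For either direction of monotonicity of $\beta$, we have $\int_x^L(\beta')^-dy-\beta(x)\ge g(x)-C$. So for $1\le A\le2$, Lemma 5 yields
$$-\beta-AHn\ge q\log\frac Lx+g-C\ge\frac{r+g^2}{g+\sqrt r}-C\ge\frac1{2q}-C.$$
Since $q(0+)=0$, there are $x_1,J,C_1>0$ such that, for all $1\le A\le2$,
$$-An(\beta+AHn)\ge\begin{cases}2J&\text{on }]0,x_1],\\-C_1&\text{on }[x_1,1].\end{cases}$$
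Take $h>0$ with $N(x_1)/h\ge C_1+2J$. On $[0,h]\times[0,1]$ define
$$A(t)=2-t/h,\qquad\Phi(t,x)=J(t-h/2)+A(t)N(x).$$
Then
$$-An(\beta+AHn)\ge\partial_t\Phi+J.\tag{10}$$

**3. The lifetime is at most $h$.** Choose $0<\delta<1/2$ with $2N(\delta)<Jh/4$, and let $\|X_0\|<\delta$. Suppose that $\zeta>h$. Pick $0<s<h/4$ with $\|X(s)\|<\delta$, and apply Lemma 3 on $[s,h]$.

At time $s$ we have $\Phi<0$ on $[0,\delta]$ and $\Phi\le1/2<1=F$ on $[\delta,1]$. So $F_\eta>\Phi$ at time $s$ for small $\eta$. But $\Phi(h,0)>0=F_\eta(h,0)$. Hence there is a first contact point $(t_0,x_0)$.

We have $x_0>0$, because near zero $F_\eta$ vanishes and $N$ is strictly increasing. We may take $x_0\le3/4$, because $N$ is constant beyond $3/4$. Lemma 4 gives $\nu_\eta=An$ and $H\nu_\eta\le H_1\nu_\eta\le AHn$ at the contact point. By (6) and (10),
$$\partial_t\Phi\ge\partial_tF_\eta\ge\varepsilon_\eta+\partial_t\Phi+J.$$
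This is false for small $\eta$. Thus $\zeta\le h$.

**4. The solution stays bounded.** Take $f\in C_c^\infty(]1/2,3[)$ with $f(2)=1$, so that $f(X_0)=0$. As long as $\|X\|\le2$, Lemma 1 gives $\|f(X(t))\|\le C(t+\sqrt t)$, with $C$ independent of $X_0$. We may choose $h$ in Step 2 so small that $C(h+\sqrt h)<1$. Then $\|X\|$ never attains the value $2$. ∎

We now turn to infinity. For $0<t<\zeta$ put
$$w=\sqrt x\,\nu,\qquad\theta(dx)=\frac{\sqrt x}{\sigma(x)}\,dx.$$
Thus $w\,d\theta=x\,d\mu_t$ is the distribution of the first moment over the spectrum. Regarding $w$ also as a function of $u=\log x$, define
$$E(t)=\int w\log w\,d\theta,\qquad D(t)=\frac18\iint\big(w(u)-w(u_1)\big)^2\frac{e^{-|u-u_1|/2}}{\sinh^2((u-u_1)/2)}\,du\,du_1.$$
The noise decreases this relative entropy for every $\sigma$.

**Lemma 6.** *For $0<s<t<\zeta$,*
$$E(t)+\int_s^tD\,dt'\le E(s)+\int_s^t\!\!\int\Big(\frac bx\log w+\frac b{2x}-\sigma\beta'\Big)w\,d\theta\,dt'.\tag{11}$$
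*Moreover, with an absolute constant $C$,*
$$\varphi\big(\sigma(X(t))\big)^2\le C\,\|X(t)\|\,D(t).\tag{12}$$

*Proof.* We first form $w$, $E$ and $D$ with $\nu_\eta$ in place of $\nu$. By (6) and an integration by parts,
$$E'=\int\nu_\eta(\beta+H\nu_\eta)\,\partial_x\big(x(1+\log w)\big)\,dx+\int x(1+\log w)\,\partial_x\varepsilon_\eta\,dx.\tag{13}$$
The smoothness of $\sqrt{\nu_\eta}$ justifies this at the zeros of $\nu_\eta$. After a further integration by parts, the term containing $\beta$ becomes the inner integral in (11).

Let $k(v)=1/(2\sinh(v/2))$ and $\mathcal Tw=\mathrm{p.v.}\,k*w$. Then $H\nu_\eta=x^{-1/2}\mathcal Tw$, so the term containing $H\nu_\eta$ equals
$$\int(w+w\log w+\partial_uw)\,\mathcal Tw\,du.$$
Write $w_1=w(u_1)$. Since $k$ is odd and decreasing on each half-line,
$$\int w\,\mathcal Tw\,du=0,\qquad\int\partial_uw\,\mathcal Tw\,du=-\frac12\iint(w-w_1)^2\,|k'(u-u_1)|\,du\,du_1.$$
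Integrating first at fixed $u-u_1$ shows that $\iint(w^2-w_1^2)\,k(u-u_1)\,du\,du_1=0$. Hence
$$\int w\log w\,\mathcal Tw\,du=\frac12\iint\Big(ww_1\log\frac w{w_1}-\frac{w^2-w_1^2}2\Big)k(u-u_1)\,du\,du_1.$$
The number $ww_1\log(w/w_1)$ lies between $w_1(w-w_1)$ and $w(w-w_1)$. So the bracket has modulus at most $(w-w_1)^2/2$. Since
$$|k'(v)|-\frac12|k(v)|=\frac{e^{-|v|/2}}{4\sinh^2(v/2)},$$
the term containing $H\nu_\eta$ is at most $-D$.

The bound $|\partial_x\varepsilon_\eta|\le C\sqrt{\nu_\eta}$ shows that the last integrand in (13) has modulus at most $C|\partial_x\varepsilon_\eta|^{1/2}$. Its integral over space and time therefore tends to zero. Integrate (13) in time and let $\eta\to0$. Using Fatou's lemma for $D$ and bounded convergence for the other terms, we obtain (11).

For (12), let $u_*=\log\|X(t)\|$, and let $\bar w_j$ be the integral of $w$ over $[u_*-j,u_*-j+1]$. Then $\bar w_0=0$. The kernel of $D$ is bounded below on $|u-u_1|\le2$, so $|\bar w_{j+1}-\bar w_j|\le C\sqrt D$. Thus $\bar w_j\le Cj\sqrt D$, and
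$$\varphi(\sigma(X(t)))=\int we^{u/2}\,du\le\sum_{j\ge1}e^{(u_*-j+1)/2}\,\bar w_j\le C\sqrt{\|X(t)\|\,D}.\qquad∎$$

**Proposition 3.** *Assume (A$_0$), (A$_\infty$) and $I_0=I_\infty=\infty$. Then every solution is global.*

*Proof.* Suppose that $\zeta<\infty$. Since $I_\infty=\infty$, the function $\sigma/x^2$ cannot be nondecreasing for large $x$, so it is bounded there. Proposition 1 gives $X(t)\ge\ell>0$ on $[0,\zeta[$. Hence $X$ is unbounded, and the nondecreasing function
$$\Theta(t)=1+\theta\Big(\big[\ell,\max_{t'\le t}\|X(t')\|\big]\Big)$$
tends to infinity as $t\uparrow\zeta$.

**1. The total dissipation.** By (A$_\infty$), both $b/x$ and $\sigma\beta'=b'-b\sigma'/\sigma$ are bounded on $[\ell,\infty[$. We also have $E\ge-\Theta$ and $w(1+|\log w|)\le2w\log w+C$. Fix $s\in\,]0,\zeta[$. Then (11) gives
$$E^+(t)+\int_s^tD\,dt'\le C\Theta(t)+C\int_s^tE^+\,dt'.$$
By Gronwall's lemma,
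$$\int_s^tD\,dt'\le C\Theta(t)\qquad(s<t<\zeta).\tag{14}$$

**2. The cost of doubling the norm.** For large $n$, let $t_n>s$ be the first time at which $\|X\|=2^n$. Put $h_n=t_{n+1}-t_n$, so that $\sum h_n\le\zeta$. On $[t_n,t_{n+1}]$ we have $\|\sigma(X)\|\le C\sigma(2^n)$, and the drift integral has norm at most $C2^nh_n$.

Since $h_n\to0$, the stochastic integral over this interval has norm at least $2^{n-1}$ for large $n$. Lemma 2 and (12) give
$$2^{4n}\le C\sigma(2^n)^2\,h_n\,2^n\int_{t_n}^{t_{n+1}}D\,dt.$$
Consequently
$$\theta([2^n,2^{n+1}])\le\frac{C\,2^{3n/2}}{\sigma(2^n)}\le C\Big(h_n\int_{t_n}^{t_{n+1}}D\,dt\Big)^{1/2}.$$
We sum over $n<m$ and apply the Cauchy–Schwarz inequality and (14). This gives $\Theta(t_m)\le C+C\sqrt{\Theta(t_m)}$, which contradicts $\Theta(t_m)\to\infty$. ∎

**Proposition 4.** *Assume (A$_\infty$) and $I_\infty<\infty$. If $\varphi(X_0)$ is sufficiently large, then $\zeta<\infty$.*

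*Proof.* Choose a smooth convex $f$ with $f=0$ on $]0,1/2]$ and $f''=\sqrt x/\sigma$ on $[1,\infty[$. Then $f'$ is bounded and $x/C-C\le f(x)\le Cx$. Put $V(t)=\int f\,d\mu_t$. The drift term in (5) is at least $-C(1+V)$.

For $j\ge0$ let $K_j=[2^j,2^{j+1}[$. On $K_j$, the function $\sigma$ is comparable to $\sigma(2^j)$, uniformly in $j$. The integrand of the double integral in (5) is nonnegative. Restricted to the squares $K_j\times K_j$, the integral is at least a constant times
$$\sum_j2^{j/2}\sigma(2^j)\,\mu_t(K_j)^2\ge\frac1C\sum_j\frac{(2^j\mu_t(K_j))^2}{\theta(K_j)}\ge\frac1{CI_\infty}\Big(\sum_j2^j\mu_t(K_j)\Big)^2.$$
The last sum is at least $(\varphi(X(t))-1)/2$. Hence $V'\ge V^2/C-C$, with $C$ independent of $X_0$. If $V(0)$ is large, this cannot hold on all of $[0,\infty[$. ∎

*Proof of Theorem 1.* Let $I_0=\infty$, and suppose that $\zeta<\infty$ and $X$ is bounded. We may change $b$ and $\sigma$ for large $x$ without changing $X$, so that Proposition 1 applies. Then $X^{-1}$ is bounded too, which contradicts $\zeta<\infty$. Together with Proposition 2, this proves part 1.

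The first statement of part 2 is Proposition 3. For the second, Proposition 4 gives $\zeta<\infty$, and by part 1 the solution must explode. ∎

We conclude with three applications. The first classifies the free CKLS equations.

**Corollary 1.** *Let $a,c>0$, $k\in\mathbb R$ and $\gamma\ge0$. The equation*
$$dX(t)=(a-kX(t))\,dt+c\,X(t)^{\gamma/2}\,dW(t)\,X(t)^{\gamma/2}$$
*has a global solution in $\mathcal A_+$ for every initial value if and only if $1/2\le\gamma\le3/2$. For $\gamma<1/2$, solutions with small $\|X_0\|$ reach zero. For $\gamma>3/2$, solutions with large $\varphi(X_0)$ explode.*

*Proof.* Condition (A$_\infty$) holds, and $I_\infty=\infty$ exactly when $\gamma\le3/2$. For $\gamma\ge1$, condition (A$_0$)(b) holds and $I_1=\infty$. For $\gamma<1$, condition (A$_0$)(a) holds and $I_1<\infty$. If $0<\gamma<1$, then $(\beta'(y))^-$ is comparable to $y^{-\gamma-1}$ near zero, so $I_2=\infty$ exactly when $\gamma\ge1/2$. If $\gamma=0$, then $\beta'$ is bounded and $I_2<\infty$. ∎

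The free CIR equation thus lies exactly at the lower end of the admissible range. For other power drifts, too, the test depends only on the exponents.

**Corollary 2.** *Suppose that $b(x)=ax^\alpha$ and $\sigma(x)=cx^\gamma$ near zero, where $a,c>0$, $\alpha\in\mathbb R$ and $0\le\gamma<1$. Then no solution reaches zero if and only if*
$$\alpha\le\max\{\gamma-\tfrac12,\ 2\gamma-1\}.$$

*Proof.* Condition (A$_0$)(a) holds and $I_1<\infty$. If $\alpha\ge\gamma$, then $I_2<\infty$. If $\alpha\le\gamma-1/2$, the inner integral in $I_2$ diverges. In the remaining case the outer integrand is comparable to $x^{\alpha-2\gamma}$. ∎

Finally, the free and scalar tests at zero differ even without drift.

**Corollary 3.** *Suppose that $b=0$ and $0\le x\sigma'\le\sigma$ near zero. Then some solution reaches zero if and only if*
$$\int_0^{1/2}\frac{dx}{\sigma(x)\sqrt{\log(1/x)}}<\infty.$$

*Proof.* Here $I_2<\infty$, and the displayed integral is finite exactly when $I_1$ is. ∎

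The corresponding condition for (1) is $\int_0^{1/2}x\,\sigma(x)^{-2}dx<\infty$. If $\sigma(x)=x\sqrt{\log(1/x)}\,(\log\log(1/x))^p$ near zero, the scalar diffusion can reach zero exactly when $p>1/2$, and the free diffusion exactly when $p>1$.

## References

1. C. Bertucci, M. Debbah, J.-M. Lasry, P.-L. Lions. A spectral dominance approach to large random matrices. arXiv:2105.08983.
2. C. Bertucci, J.-M. Lasry, P.-L. Lions. A spectral dominance approach to large random matrices: part II. arXiv:2402.16376.
3. P. Biane, R. Speicher. Stochastic calculus with respect to free Brownian motion and analysis on Wigner space. *Probab. Theory Related Fields* 112 (1998).
4. P. Biane, R. Speicher. Free diffusions, free entropy and free Fisher information. *Ann. Inst. H. Poincaré Probab. Statist.* 37 (2001).
5. M. Capitaine, C. Donati-Martin. Free Wishart processes. *J. Theoret. Probab.* 18 (2005).
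6. K. C. Chan, G. A. Karolyi, F. A. Longstaff, A. B. Sanders. An empirical comparison of alternative models of the short-term interest rate. *J. Finance* 47 (1992).
7. J. C. Cox, J. E. Ingersoll, S. A. Ross. A theory of the term structure of interest rates. *Econometrica* 53 (1985).
8. R. J. DiPerna, P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* 98 (1989).
9. W. Feller. Two singular diffusion problems. *Ann. of Math.* 54 (1951).
10. W. Feller. The parabolic differential equations and the associated semi-groups of transformations. *Ann. of Math.* 55 (1952).
11. H. Fink, H. Port, G. Schlüchtermann. Free CIR processes. arXiv:1912.11714.
12. D. A. Jekel, T. A. Kemp, E. A. Nikitopoulos. Noncommutative $L^p$-integrators and stochastic differential equations in $L^p$. arXiv:2609.23948.
13. S. Kamin, R. Kersner. Disappearance of interfaces in finite time. *Meccanica* 28 (1993).
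14. V. Kargin. On free stochastic differential equations. *J. Theoret. Probab.* 24 (2011); arXiv:1101.2697.
15. J. Małecki, J. L. Pérez. Universality classes for general random matrix flows. arXiv:1901.02841.
16. E. A. Nikitopoulos. Itô's formula for noncommutative $C^2$ functions of free Itô processes. *Doc. Math.* 27 (2022).
17. Y. Niu, Z. Peng, J. Wei, Z. Yin, D. Zeng. A positivity-preserving numerical method for the free Cox–Ingersoll–Ross equation. arXiv:2610.39631.
18. J. Wei, Z. Yin. Well-posedness and stationary distribution of free stochastic differential equations. arXiv:2606.31528.
19. J. Wei, Z. Yin. Matrix approximation of free stochastic differential equations. arXiv:2612.18397.
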